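# Playing Games without Observing Payoffs, and Barely Observing the Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feldman, Kalai and Tennenholtz showed that a player who never sees a payoff can come within $n/\sqrt{2T}$ per round of a draw, over $T$ rounds of any symmetric zero-sum game with $n$ actions and payoffs in $[-1,1]$. Their player sees every move of her opponent. We show that far less is needed. If she sees his action only when it equals or neighbors her own in a graph of independence number $\alpha$, she can guarantee $(1+n\sqrt{\alpha-7/8})/\sqrt T$. With full observation this improves the original bound for every $n\ge3$, by a factor tending to two. At the other extreme, the rate $1/\sqrt T$ survives when she learns only whether the two actions were the same.

Two further results mark the limits of imitation: (a) the dependence on $n$, $\alpha$ and $T$ is optimal up to a factor $O(\sqrt{\log n})$; and (b) for arbitrary finite signals, the optimal rate is either $T^{-1/2}$ or $T^{-k/(2k+1)}$ for an explicit integer $k\ge0$, and every $k$ occurs.

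**Keywords:** symmetric games; imitation; unobservable payoffs; partial monitoring; feedback graphs

## 1 Introduction

A firm that imitates an established rival seldom sees everything the rival does. It may find out where the rival advertises only on the days when both bid for the same slot. What it learns then depends on what it does. Looking for the rival means trying actions whose cost it cannot measure, and a rival who understands this can make his profit wherever the newcomer is not looking.

Feldman, Kalai and Tennenholtz [5] modeled imitation as a repeated symmetric zero-sum game in which one player sees all actions and no payoffs. Their COPYCAT strategy keeps the expected absolute value of her average payoff at most $n/\sqrt{2T}$, even against an opponent who knows the game. Ablin and Cohen [1] extend this to Markov games, with the same dependence on $n$ and $T$, and give a lower bound of that order. In both papers the opponent's actions are fully observed.

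Limited observation has been studied in other problems. Mannor and Shamir [9] introduced observation graphs, and bounds in terms of the independence number, for a learner who sees rewards. For Blackwell's approachability problem [3] with partial monitoring, Kwon and Perchet [6] obtain the rate $T^{-1/3}$ in general, and $T^{-1/2}$ when the signal does not depend on the player's action. Regret in finite partial monitoring has four possible orders of growth [2], while Lattimore [7] found a further one, $T^{4/7}$, for Rustichini's notion of regret.

We determine how much a copycat needs to see. Our strategy takes its pretend game and quadratic potential from [5]. From the *exploration by optimisation* method of Lattimore and Szepesvári [8] it takes the idea of charging for the variance of an estimate inside a convex program, and of analyzing that program by exchanging min and max. Symmetry makes this exchange especially effective. A player who knew her opponent's mixed action could play it herself. She would draw in every game, and she would also be looking exactly where he is likely to be.

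### 1.1 Two Poor Ways To Copy in the Dark

Suppose the copycat receives only the *collision bit*, which says whether the two actions were equal.

She could run COPYCAT on the rounds in which she identified the opponent's action. But those rounds are all ties, so she never records an imbalance. In Rock, Paper, Scissors this rule permits her to play Rock forever against Paper.

She could instead experiment in a fraction $\gamma$ of the rounds and reweight what she sees. The usual analysis charges about $\gamma$ for experimenting and $1/\sqrt{\gamma T}$ for noise, and so gives only $T^{-1/3}$.

### 1.2 The Nearsighted Copycat

When players 1 and 2 choose $i,j\in[n]$, player 1 receives $A(i,j)=-A(j,i)$. By scaling, we assume throughout that $|A(i,j)|\le1$, and we call such a matrix a *game*. Moves are simultaneous, and the total payoff is
$$\Gamma_T=\sum_{t=1}^T A(i_t,j_t).$$

An *observation graph* is an undirected graph on $[n]$. Let $N_j$ consist of $j$ and its neighbors, and let $\alpha$ be the largest size of an independent set. After round $t$, player 1 is told $j_t$ if $i_t\in N_{j_t}$, and otherwise receives a blank. She knows the graph but nothing about $A$. Player 2 may know $A$, her strategy and the entire past. The complete graph ($\alpha=1$) is the model of [5], and the empty graph ($\alpha=n$) is the collision bit.

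Our bounds on $\mathbf E|\Gamma_T/T|$ are as follows.

| Player 1 observes | Bound | Comparison |
|---|---|---|
| every action | $(1+n/\sqrt8)/\sqrt T$ | previously $n/\sqrt{2T}$ |
| along a graph | $(1+n\sqrt{\alpha-7/8})/\sqrt T$ | tight up to $O(\sqrt{\log n})$ for unions of equal cliques |
| the collision bit | $O(n^{3/2}/\sqrt T)$ | tight up to $O(\sqrt{\log n})$ |
| a signal of depth $k$ | $\Theta(T^{-k/(2k+1)})$ | exact order in $T$ |

Section 2 proves the upper bound for graphs. Section 3 treats arbitrary signals, defines depth, and covers general-sum games. Section 4 proves the lower bound for graphs. We do not close the remaining $\sqrt{\log n}$ gap.

## 2 The NEARSIGHTED COPYCAT Strategy

Let $\Delta$ be the simplex on $[n]$, with vertices $e_j$ and uniform point $u$. Write $|x|$ for the Euclidean norm and $x(N)=\sum_{i\in N}x_i$. For skew-symmetric matrices put $\langle P,P'\rangle=\sum_{a<b}P_{ab}P'_{ab}$, with norm $\|\cdot\|$. Put $P(x,y)=x^{\mathsf T}Py$ and $P(x,j)=P(x,e_j)$. The matrix $x\wedge y=xy^{\mathsf T}-yx^{\mathsf T}$ satisfies
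$$\langle P,x\wedge y\rangle=P(x,y),\qquad \|x\wedge y\|^2=|x|^2|y|^2-(x\cdot y)^2 .$$

The copycat keeps a pretend game $P_t$ that rewards her for undoing the estimated imbalance of past play. She also pays a charge for each action $j$ that she is unlikely to notice:
$$c_j(x)=\frac{1+\sum_{a\ne j}x_a^2}{x(N_j)}-1 .$$
Let $C=\{x\in\Delta: x(N_j)>0\text{ for all }j\}$. Each $c_j$ is nonnegative and convex on $C$, because $(z,s)\mapsto|z|^2/s$ is convex for $s>0$.

> **NEARSIGHTED COPYCAT strategy**
>
> - Start with $P_1=0$.
> - On round $t=1,2,\dots$:
>   - Choose $x_t\in C$ minimizing $\max_j\,[\,c_j(x)-2P_t(x,j)\,]$, and draw $i_t$ from $x_t$.
>   - If $j_t$ is revealed, let $Z_t=(x_t\wedge e_{j_t})/x_t(N_{j_t})$. Otherwise let $Z_t=0$.
>   - Set $P_{t+1}=P_t-Z_t$.

The minimum exists because the objective is continuous and tends to infinity when some $x(N_j)$ tends to zero. Finding it is a second-order cone program of size polynomial in $n$. The strategy has no parameters and does not need to know $T$.

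**Theorem 2.1.** *Let $n\ge2$, and let the observation graph have independence number $\alpha$. For every game, every strategy of player 2 and every $T\ge1$, the NEARSIGHTED COPYCAT strategy satisfies*
$$\mathbf E\left|\frac1T\sum_{t=1}^TA(i_t,j_t)\right|\le\frac{1+n\sqrt{\alpha-7/8}}{\sqrt T}.$$

We use two known facts.

**Fact 1** (minimax theorem for convex functions [4]). *Let $f_1,\dots,f_n$ be real convex functions on a convex set. If $\inf\sum_jy_jf_j\le v$ for every $y\in\Delta$, then $\inf\max_jf_j\le v$.*

**Fact 2** (see [9]). *If $x\in\Delta$ is positive, then $\sum_jx_j/x(N_j)\le\alpha$.*

For the second, give each vertex $j$ an independent exponential clock of rate $x_j$. It rings first within $N_j$ with probability $x_j/x(N_j)$, and the vertices that do so form an independent set.

*Proof of Theorem 2.1.* Put $\kappa=2\alpha-7/4$. We first show that
$$c_j(x_t)-2P_t(x_t,j)\le\kappa\qquad\text{for all }j\text{ and }t.\tag{1}$$
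For positive $x\in\Delta$, let $d_j=\sum_{a\neq j}x_a^2\le1$. Then $c_j(x)=d_j+(1+d_j)(1/x(N_j)-1)$. By Fact 2,
$$\sum_jx_jc_j(x)\le\sum_ax_a^2(1-x_a)+2(\alpha-1)\le\tfrac14+2(\alpha-1)=\kappa .$$
Given $y\in\Delta$ and $0<\gamma<1$, take $x=(1-\gamma)y+\gamma u$. Then $y\le x/(1-\gamma)$ coordinatewise. Since $P_t(y,y)=0$, we also have $|P_t(x,y)|\le\gamma\|P_t\|$. Therefore
$$\sum_jy_j[c_j(x)-2P_t(x,j)]\le\frac{\kappa}{1-\gamma}+2\gamma\|P_t\|.$$
Letting $\gamma\to0$ and applying Fact 1 proves (1).

Let $\mathbf E_t$ denote expectation given $j_t$ and the complete history before round $t$. Under this conditioning $i_t$ has law $x_t$, so
$$\mathbf E_tZ_t=x_t\wedge e_{j_t},\qquad \mathbf E_t\|Z_t\|^2=\frac{\sum_{a\ne j_t}x_{t,a}^2}{x_t(N_{j_t})}.$$
Define $w_t=1/x_t(N_{j_t})-1$ and $\beta_t=\|P_{t+1}\|^2+\sum_{r\le t}w_r$. Expanding the square gives
$$\mathbf E_t[\beta_t-\beta_{t-1}]=c_{j_t}(x_t)-2P_t(x_t,j_t)\le\kappa.\tag{2}$$
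Since $\beta_0=0$, we get $\mathbf E\beta_T\le\kappa T$.

Now split the payoff as
$$\Gamma_T=\sum_t\big[A(i_t,j_t)-A(x_t,j_t)\big]+\sum_t\big[A(x_t,j_t)-\langle A,Z_t\rangle\big]-\langle A,P_{T+1}\rangle.\tag{3}$$
Both sums are martingales. The increments of the first have conditional variance at most $1$. Those of the second have conditional variance $A(x_t,j_t)^2w_t\le w_t$. Also $\|A\|^2\le\binom n2$. By Cauchy–Schwarz,
$$\mathbf E|\Gamma_T|\le\sqrt T+\sqrt{\mathbf E\textstyle\sum_tw_t}+\sqrt{\tbinom n2\,\mathbf E\|P_{T+1}\|^2}\le\sqrt T+\sqrt{\big(1+\tbinom n2\big)\kappa T}.$$
The theorem follows from $1+\binom n2\le n^2/2$. ∎

Solving each program with additive error $\eta$ only replaces $\kappa$ by $\kappa+\eta$. In the original model, the proof also gives a guarantee on every path.

**Corollary 2.2.** *With full observation, $\big|\sum_{t\le T}A(x_t,j_t)\big|\le n\sqrt{T/8}$ for every game, every $T$ and every sequence $j_1,j_2,\dots$. For each game, opponent, $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
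$$|\Gamma_T|\le n\sqrt{T/8}+\sqrt{2T\ln(2/\delta)}.$$

*Proof.* Here $w_t=0$ and $Z_t=x_t\wedge e_{j_t}$. Thus (2) holds without the expectation, and $\|P_{T+1}\|^2\le T/4$. The second sum in (3) vanishes, and the Azuma–Hoeffding inequality bounds the first. ∎

## 3 Extensions

### 3.1 Arbitrary Signals

Suppose now that player 1 receives a signal $s$ from a finite set, drawn with known probability $\sigma(s\mid i,j)$. To a pair $o=(i,s)$ associate the vector $\sigma_o=(\sigma(s\mid i,j))_{j\in[n]}$. We call $o$ an *observation* if $\sigma_o\ne0$. Let $\mathrm{err}_T$ be the infimum, over her strategies, of the supremum of $\mathbf E|\Gamma_T/T|$ over games and opponents.

The quantity that governs $\mathrm{err}_T$ is the Fisher information she obtains about a positive mixed action $x$ by playing $x$ against it:
$$F(x)=\sum_{o=(i,s)}\frac{x_i}{\sigma_o\cdot x}\,\sigma_o\sigma_o^{\mathsf T}.$$
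Taking $\operatorname{tr}F^{-1}=\infty$ when $F$ is singular, define
$$\Lambda(\gamma)=\sup_{x\in\Delta,\ \min_i x_i\ge\gamma/n}\operatorname{tr}F(x)^{-1},\qquad \rho_T=\min\Big\{1,\ \inf_{0<\gamma\le1/2}\Big(\gamma+\sqrt{\Lambda(\gamma)/T}\Big)\Big\}.$$
Since $\sum_s\sigma_{(i,s)}=\mathbf 1$, we have $F(x)x=\mathbf 1$. Cauchy–Schwarz gives $v^{\mathsf T}F(x)v\le\sum_jv_j^2/x_j$, and hence $\Lambda(\gamma)\ge1$.

If the vectors $\sigma_o$ do not span $\mathbb R^n$, then $\rho_T=1$ and we let player 1 play arbitrarily. Otherwise she chooses her estimator together with her mixed action, as in [8]. A *plan* consists of a positive $x\in\Delta$ and vectors $h_o\in\mathbb R^n$ such that $\sum_o\sigma_o(j)h_o=e_j$ for every $j$. Plans form a convex set, on which the following charges are convex:
$$c_j(x,h)=\sum_{o=(i,s)}\sigma_o(j)\,|h_o|^2/x_i .$$

> **NEARSIGHTED COPYCAT strategy for signals**
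>
> - Start with $P_1=0$.
> - On round $t=1,2,\dots$:
>   - Choose a plan $(x_t,h_t)$ for which $\max_j[c_j(x,h)-P_t(x,j)]$ is within $1$ of its infimum.
>   - Draw $i_t$ from $x_t$ and receive $s_t$.
>   - Let $Z_t=(x_t\wedge h_{t,(i_t,s_t)})/x_{t,i_t}$ and $P_{t+1}=P_t-Z_t$.

**Theorem 3.1.** *For every $n\ge3$, every signal structure and every $T\ge1$,*
$$\frac{\rho_T}{240\,n}\le\mathrm{err}_T\le3n\,\rho_T .$$
*The strategy above attains the upper bound for all $T$ at once. The lower bound holds even if the opponent's actions are independent and identically distributed.*

*Proof of the upper bound.* Since $|\Gamma_T|\le T$, we may assume that the $\sigma_o$ span. Fix $0<\gamma\le1/2$ and write $\Lambda=\Lambda(\gamma)$. Given $y\in\Delta$, take
$$x=(1-\gamma)y+\gamma u,\qquad h_o=\frac{x_i}{\sigma_o\cdot x}F(x)^{-1}\sigma_o\quad\text{for }o=(i,s).$$
This is a plan, because $\sum_o\sigma_o(j)h_o=F(x)^{-1}F(x)e_j=e_j$. It satisfies $\sum_jx_jc_j(x,h)=\operatorname{tr}F(x)^{-1}\le\Lambda$. Moreover $y\le2x$ and $|P_t(x,y)|\le\gamma\|P_t\|$. Fact 1 and $\Lambda\ge1$ therefore give
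$$c_j(x_t,h_t)-P_t(x_t,j)\le\gamma\|P_t\|+3\Lambda\qquad\text{for all }j.$$

Put $w_t=c_{j_t}(x_t,h_t)$, and define $\beta_t$ as before. We have $\mathbf E_tZ_t=x_t\wedge e_{j_t}$ and $\mathbf E_t\|Z_t\|^2\le w_t$, so
$$\mathbf E_t[\beta_t-\beta_{t-1}]\le2\gamma\|P_t\|+6\Lambda.$$
Thus $b=\max_{t\le T}\mathbf E\beta_t$ satisfies $b\le2\gamma T\sqrt b+6\Lambda T$, which implies $\sqrt b\le2\gamma T+\sqrt{6\Lambda T}$.

The increments of the second sum in (3) now have conditional variance at most $\|A\|^2w_t$. Consequently
$$\mathbf E|\Gamma_T|\le\sqrt T+\|A\|\sqrt{2b}\le\sqrt T+n\sqrt b\le3n\big(\gamma T+\sqrt{\Lambda T}\big).\qquad∎$$

*Proof of the lower bound.* Fix a strategy with $\mathbf E|\Gamma_T|\le V$ for all games and all i.i.d. opponents. We show that $T\rho_T\le240nV$.

First take Rock, Paper, Scissors, with all further actions copies of Rock, and let the opponent be uniform on the three original actions. The payoffs are independent and uniform on $\{-1,0,1\}$. Hence $\mathbf E\Gamma_T^2=2T/3$ and $\mathbf E\Gamma_T^4\le3(\mathbf E\Gamma_T^2)^2$. Hölder's inequality gives $V\ge\sqrt T/3$.

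Put $\delta=40V/T$ and $\gamma=2n\delta$. If $\gamma>1/2$, then $T<160nV$ and we are done. Otherwise we use Le Cam's two-point method. Fix $x\in\Delta$ with $\min_ix_i\ge\gamma/n$, and a unit vector $v$ with $\mathbf 1\cdot v=0$. Consider i.i.d. opponents with laws $y^0=x$ and $y^1=x+\delta v\ge x/2$. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of player 1's actions and signals.

The game $A(i,j)=\mathbf 1[i=a]-\mathbf 1[j=a]$ shows that under $\mathbb P_0$ she plays action $a$ at most $Tx_a+V\le2Tx_a$ times in expectation. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ yield
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_{o=(i,s)}2Tx_i\,\frac{\delta^2(\sigma_o\cdot v)^2}{\sigma_o\cdot y^1}\le4T\delta^2\,v^{\mathsf T}F(x)v .$$

On the other hand, let $Y=\sum_tv_{i_t}$. The game $A(i,j)=(v_i-v_j)/2$ shows that, against $y^m$,
$$\mathbf E|Y-T\,v\cdot y^m|\le2V+\sqrt T\le5V\qquad(m=0,1).$$
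The two centers are $40V$ apart. By Markov's inequality, guessing the nearer center errs with probability at most $1/4$ under each law. Pinsker's inequality then gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge1/2$. Hence
$$v^{\mathsf T}F(x)v\ge\lambda:=\frac{T}{12800V^2},\qquad\text{and }\lambda\le1 .$$

Any $z\in\mathbb R^n$ can be written as $ax+w$ with $\mathbf 1\cdot w=0$. Using $F(x)x=\mathbf 1$,
$$z^{\mathsf T}F(x)z=a^2+w^{\mathsf T}F(x)w\ge\lambda(a^2+|w|^2)\ge\lambda|z|^2/2 .$$
So $\Lambda(\gamma)\le2n/\lambda$, and $T\rho_T\le80nV+160\sqrt n\,V\le240nV$. ∎

This lower bound concerns the criterion $\mathbf E|\Gamma_T|$ of [5]. We do not claim it for the signed expectation.

### 3.2 Which Rates Occur

A copycat must use each action about as often as her opponent does. She is in trouble when a signal she needs is available only through a rare action, and a more common action of his can also produce it.

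To make this precise, assign integer *levels* $\ell(i)$ to the actions, with higher levels standing for rarer actions. Call an observation $(i,s)$ *masked* if $\sigma(s\mid i,j)>0$ for some $j$ with $\ell(j)<\ell(i)$. Call $\ell$ *blinding* if the vectors of the unmasked observations do not span $\mathbb R^n$.

The *depth* of $\sigma$ is the least $k$ for which some $\ell:[n]\to\{0,\dots,k\}$ is blinding, and is $\infty$ if there is none. Only the order of the levels matters, so a finite depth is at most $n-1$.

**Theorem 3.2.** *Fix $n\ge3$ and a signal structure of depth $k$. As $T\to\infty$,*
$$\mathrm{err}_T=\begin{cases}\Theta\big(T^{-k/(2k+1)}\big)&\text{if }k<\infty,\\[2pt] \Theta\big(T^{-1/2}\big)&\text{if }k=\infty.\end{cases}$$
*For even $n\ge4$, each of the depths $0,1,\dots,n-1,\infty$ occurs.*

*Proof.* Depth $0$ means that the $\sigma_o$ do not span, so $\rho_T=1$. For $k\ge1$ we show that $\Lambda(\gamma)=\Theta(\gamma^{-1/k})$, where $1/\infty=0$. The rates then follow from Theorem 3.1 by optimizing over $\gamma$.

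Let $\mu>0$ be the minimum, over all sets $\mathcal O$ of observations whose vectors span, of the least eigenvalue of $\sum_{o\in\mathcal O}\sigma_o\sigma_o^{\mathsf T}$. Fix $x$ with $\min_ix_i\ge\gamma/n$.

If $k=\infty$, assign increasing levels in order of decreasing $x_i$. Every unmasked $o=(i,s)$ has $\sigma_o\cdot x\le nx_i$, so $F(x)\succeq(\mu/n)I$. Together with $\Lambda\ge1$, this settles that case.

If $1\le k<\infty$, put $\theta=(\gamma/(2n))^{1/k}$, and define $\ell$ by $\theta^{\ell(i)+1}<x_i\le\theta^{\ell(i)}$. These levels lie in $\{0,\dots,k-1\}$, so $\ell$ is not blinding. Every unmasked $o=(i,s)$ has $\sigma_o\cdot x\le nx_i/\theta$. Thus $F(x)\succeq(\theta\mu/n)I$, and $\Lambda(\gamma)=O(\gamma^{-1/k})$.

Conversely, take a blinding $\ell$ with values in $\{0,\dots,k\}$, and a unit vector $v$ orthogonal to all its unmasked vectors. Let $x_i$ be proportional to $\gamma^{\ell(i)/k}$, so that $x_i\ge\gamma/n$. Every masked $o=(i,s)$ has $\sigma_o\cdot x\ge\sigma_{\min}\gamma^{-1/k}x_i$, where $\sigma_{\min}$ is the least positive signal probability. Hence $v^{\mathsf T}F(x)v=O(\gamma^{1/k})$, and $\Lambda(\gamma)=\Omega(\gamma^{-1/k})$.

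It remains to give examples. The collision bit has infinite depth, since a collision at $i$ has vector $e_i$ and is never masked. For $0\le k<n$ with $n$ even, place the actions $0,\dots,n-1$ on a cycle. Show player 1 one of the two edges containing $j$, chosen uniformly. If her action $i$ lies in $\{1,\dots,k\}$ and the edge is $\{i-1,i\}$, also mark one endpoint, which is $j$ with probability $2/3$.

An action of minimum level has no masked observations. So the span of the unmasked vectors always contains every $e_{a-1}+e_a$, and hence the hyperplane orthogonal to $(1,-1,\dots,1,-1)$. The only observations outside this hyperplane are the marked ones. Those of action $i$ are masked exactly when $\ell(i-1)<\ell(i)$. Therefore $\ell$ is blinding exactly when $\ell(0)<\dots<\ell(k)$, and the depth is $k$. ∎

For instance, if each collision is missed with a fixed probability below $1$, the depth stays infinite and the rate is $T^{-1/2}$. If instead the collision bit is flipped with probability $p\in(0,1/2)$, the vectors still span. However, putting a single action below all the others leaves only two observations unmasked. The depth is then $1$, and the rate is $T^{-1/3}$.

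### 3.3 General-sum Games

Consider a symmetric game in which the players receive $U(i,j)$ and $U(j,i)$, and let $D=\max_{i,j}|U(i,j)-U(j,i)|$.

**Corollary 3.3.** *The upper bounds of Theorems 2.1 and 3.1, multiplied by $D$, bound the expected absolute difference between the two players' average payoffs.*

*Proof.* The case $D=0$ is trivial. Otherwise apply the theorems to $A(i,j)=(U(i,j)-U(j,i))/D$. Neither strategy depends on the payoffs. ∎

## 4 The Price of Nearsightedness

We now show that the factor $n\sqrt\alpha$ in Theorem 2.1 is nearly optimal, even for the signed expected payoff. In particular, with the collision bit, the worst-case loss per round is bounded below by a constant for $\Omega(n^3/\log n)$ rounds.

**Theorem 4.1.** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le\alpha\le n$, and let the observation graph consist of $\alpha$ disjoint cliques whose sizes differ by at most one. For every $T$ and every strategy of player 1, there are a game and an opponent such that*
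$$\mathbf E[\Gamma_T/T]\le-c\,\min\left\{1,\ n\sqrt{\frac{\alpha}{T\log n}}\right\}.$$

The opponent will run about $n^2/\log n$ phases. In each he occasionally plays a hidden winning action, the *needle*. Player 1 can find it only by trying actions that lose on average. Since there are more phases than actions, needles must be reused. We arrange that a needle is a good choice only if it beats most of the current set of *guards*, and that different guard sets hardly overlap. Old discoveries are then of no help.

*Proof.* Throughout, $n$ is sufficiently large.

**The actions.** Each clique has size at most $d=\lceil n/\alpha\rceil\le\min\{2n/\alpha,(n+1)/2\}$. Adding cliques one at a time gives a union of cliques $Q$ with $n/5\le|Q|\le4n/5$.

Let $L=4\lceil\log_2n\rceil$ and $r=\lfloor\sqrt n/40\rfloor$, so that $r^2\le|Q|/320$. By Bertrand's postulate, choose a prime $p$ between $\frac12\sqrt{n/(10L)}$ and $\sqrt{n/(10L)}$. Then $L\le p$ and $r\le p^2$. Put
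$$M=pr=\Theta(n/\sqrt{\log n}).$$

The actions outside $Q$ are an action $O$, actions $X_1,\dots,X_M$ and $Y_1,\dots,Y_M$, and the guards $(l,v,w)\in[L]\times\mathbb F_p^2$. They fit, because $1+2M+Lp^2\le n/5$. Any remaining actions are copies of $O$.

The guard sets come from low-degree polynomials, as in the designs of Nisan and Wigderson [10]. Fix $r$ distinct pairs $(c_2,c_1)\in\mathbb F_p^2$. Let $f_1,\dots,f_M$ be the polynomials $c_2l^2+c_1l+c_0$ obtained from these pairs and all $c_0\in\mathbb F_p$. For $(a,b)\in[M]^2$, set
$$H_{ab}=\{(l,f_a(l),f_b(l)):l\in[L]\}.$$
The sets of two distinct pairs share at most two guards. Each guard belongs to the sets of exactly $r^2$ pairs.

**The game.** Independently draw fair bits $\xi_a,\xi_{ab}\in\{0,1\}$ and uniform needles $q_{ab}\in Q$, for all $a,b\in[M]$. Say that $q$ *covers* a guard $z$ if $q=q_{ab}$ and $z\in H_{ab}$ for some pair $(a,b)$.

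Define a skew-symmetric matrix $B$ as follows, where $z=(l,v,w)$ is a guard and $q\in Q$. Entries not determined by these rules are zero.
$$\begin{aligned}
B(X_a,O)&=-20(1-\xi_a), & B(X_a,X_{a'})&=5\operatorname{sgn}(a-a'),\\
B(Y_b,X_a)&=-4(1-\xi_{ab}), & B(Y_b,Y_{b'})&=\operatorname{sgn}(b-b'),\\
B(z,X_a)&=-\mathbf 1[v\ne f_a(l)], & B(z,Y_b)&=-\mathbf 1[w\ne f_b(l)],
\end{aligned}$$
$$B(q,O)=B(q,X_a)=B(q,Y_b)=1,\qquad B(q,z)=\begin{cases}1&\text{if }q\text{ covers }z,\\-20&\text{otherwise.}\end{cases}$$
The game is $A=B/20$.

Order the pairs lexicographically. A pair $(a,b)$ is *live* if $\xi_a=\xi_{ab}=1$. It is *spoiled* if some $q$ is the needle of at least $L/4$ earlier pairs whose guard sets meet $H_{ab}$. Let $\mathcal E$ be the event that at least $M^2/8$ pairs are live and no pair is spoiled.

The number of live pairs has mean $M^2/4$ and variance at most $M^3$. It is therefore below $M^2/8$ with probability at most $64/M$. For fixed $(a,b)$ and $q$, the count in the definition of spoiled is binomial with mean at most $Lr^2/|Q|\le L/320$. It reaches $L/4$ with probability at most $(e/80)^{L/4}\le n^{-4}$. A union bound gives $\Pr(\mathcal E)\ge1/2$.

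**The opponent.** Put
$$\epsilon=\min\{1/100,\ M\sqrt{\alpha/T}\},\qquad K=\frac{|Q|}{4d\epsilon}\ge\frac{\alpha}{40\epsilon}.$$
Player 2 goes through the live pairs in order, devoting one phase to each. In every round of phase $(a,b)$ he plays $q_{ab}$ with probability $\epsilon$. Otherwise he draws from the distribution $\pi$ that gives mass $1/4$ to each of $O$, $X_a$ and $Y_b$, and spreads $1/4$ evenly over $H_{ab}$.

A round of a phase is a *probe* if player 1 plays in $Q$. A probe is a *hit* if she sees his action, which must then be the needle. A phase is completed at its first hit or its $\lceil K\rceil$-th probe, whichever comes first.

When no live pair remains, or the next one is spoiled, player 2 *retires*. From then on he plays a min-max strategy of $A$, so her expected payoff in those rounds is at most zero.

**What player 1 knows.** Suppose round $t$ lies in phase $(a,b)$. Condition on the following:

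- her past actions and observations, and the phases of rounds $1,\dots,t$;
- the bits $\xi_1,\dots,\xi_a$, and the bits of all pairs up to $(a,b)$;
- the needles of all pairs before $(a,b)$.

Her next action is conditionally independent of the remaining bits and needles.

The likelihood of the conditioning event depends on those remaining variables only through the unsuccessful probes of the current phase. Indeed, whether a pair is spoiled depends only on earlier needles, and actions outside $Q$ cannot observe actions in $Q$. So the later bits and needles keep their original distribution. The probability that $q_{ab}=q$ is proportional to $(1-\epsilon)^{m(q)}$, where $m(q)$ counts the probes of this phase in the clique of $q$.

Fewer than $K$ probes have been made in this phase, so
$$\sum_{q\in Q}(1-\epsilon)^{m(q)}\ge|Q|-\epsilon dK=\tfrac34|Q|.$$
Each $q$ is therefore the current needle with probability at most $4/(3|Q|)$. In particular,
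$$\text{a probe is a hit with conditional probability at most }\frac{4\epsilon d}{3|Q|}=\frac1{3K}.\tag{4}$$

**Her payoff in one round.** Under the same conditioning, the table bounds the expectations of the four terms whose sum is $4B(i,\pi)$.

| action $i$ | against $O$ | against $X_a$ | against $Y_b$ | average against $H_{ab}$ |
|---|---|---|---|---|
| $O$, $X_a$, $Y_b$, or a guard in $H_{ab}$ | $0$ | $0$ | $0$ | $0$ |
| $X_{a'}$ with $a'<a$ | $\le0$ | $-5$ | $\le4$ | $\le1$ |
| $X_{a'}$ with $a'>a$ | $-10$ | $5$ | $\le4$ | $\le1$ |
| $Y_{b'}$ with $b'<b$ | $0$ | $\le0$ | $-1$ | $\le1$ |
| $Y_{b'}$ with $b'>b$ | $0$ | $-2$ | $1$ | $\le1$ |

Every row sums to at most zero, and each of these actions scores $-1$ against the needle. So each has expected $B$-payoff at most $-\epsilon$.

A guard outside $H_{ab}$ scores $-1$ against at least one of $X_a$ and $Y_b$. Its expected $B$-payoff is at most $-(1-\epsilon)/4+20\epsilon\le-\epsilon$.

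Finally, fix $q\in Q$. Since $(a,b)$ is not spoiled, $q$ covers at most half of $H_{ab}$ through earlier pairs. Allowing for the current pair and later ones, the expected fraction it covers is at most
$$\frac12+\frac4{3|Q|}+\frac{r^2}{|Q|}\le\frac34 .$$
Thus the expectation of $4B(q,\pi)$ is at most $3+\frac34-5\le-1$. Actions in $Q$ tie with one another, so a probe has expected $B$-payoff at most $-(1-\epsilon)/4\le-\epsilon-1/5$.

**Adding up.** Among the first $T$ rounds, let $\tau$ count the rounds before retirement, $\Pi$ the probes, and $J$ the completed phases. We have shown that
$$-20\,\mathbf E\Gamma_T\ge\epsilon\,\mathbf E\tau+\tfrac15\mathbf E\Pi .$$
A completed phase contains a hit or at least $K$ probes. By (4), $\mathbf EJ\le\frac4{3K}\mathbf E\Pi$, and so
$$-20\,\mathbf E\Gamma_T\ge\mathbf E\Big[\epsilon\tau+\frac{\alpha J}{300\epsilon}\Big].$$
On $\mathcal E$, either $\tau=T$ or $J\ge M^2/8$. Since $\alpha M^2/\epsilon\ge\epsilon T$,
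$$-20\,\mathbf E\Gamma_T\ge\frac12\min\Big\{\epsilon T,\ \frac{\alpha M^2}{2400\epsilon}\Big\}\ge\frac{\epsilon T}{4800}.$$
Some fixed choice of the bits and needles does at least as well for player 2 as this average. The definition of $\epsilon$ and $M=\Theta(n/\sqrt{\log n})$ complete the proof. ∎
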